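\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\rd}{\mathrm{d}}
\newcommand{\kh}{\hat{\kappa}}
\newcommand{\Be}{\mathrm{Be}}

\title{Sharp conditions for minimaxity\\ under half-Cauchy type priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maruyama and Matsuda (2023, 2024) gave sufficient conditions for the minimaxity of Bayes estimators of a $p$-variate normal mean when the shrinkage coefficient has the prior $\kappa^{a-1}(1-\kappa)^{b-1}h(\kappa)$ with $0<b<1$. For fixed $a$, their conditions keep $b$ away from zero. We prove a sufficient condition, valid in each dimension, which contains theirs and allows $b$ to be exponentially small in $p$. We then locate the boundary between minimaxity and its failure for large $p$. For fixed $a$ and $h$, it lies at
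$\log(1/b)=(1-\log 2)p/2+\{(3p/8)\log(Cp)\}^{1/2}$ with $C=e^2/(48\pi)+o(1)$.
Finally, we show without computer assistance that the half-Cauchy prior gives a minimax estimator if and only if $p\geq 6$.

\medskip\noindent
\textbf{MSC:} Primary 62C20.\\
\textbf{Keywords:} minimaxity, shrinkage, half-Cauchy prior, Riccati equation.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $y$ be observed from the hierarchical model
\begin{equation*}
y\mid\beta\sim N_p(\beta,I_p),\qquad
\beta\mid\kappa\sim N_p(0,\kappa^{-1}(1-\kappa)I_p),\qquad \kappa\sim\pi(\kappa).
\end{equation*}
The posterior mean is $\hat\beta=(1-E[\kappa\mid y])y$. It is minimax exactly when its risk $R(\beta)=E\|\hat\beta-\beta\|^2$ is at most $p$ for all $\beta$. We study the possibly improper prior
\begin{equation}\label{prior}
\pi(\kappa)=\kappa^{a-1}(1-\kappa)^{b-1}h(\kappa),\qquad 0<\kappa<1.
\end{equation}
The case $a=b=1/2$, $h\equiv1$ is the half-Cauchy prior recommended by \cite{PS}. A smaller $b$ means a stronger spike at $\beta=0$. Throughout, let
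\begin{equation*}
q=\frac p2+a,\qquad H(\kappa)=\kappa\frac{h'(\kappa)}{h(\kappa)},
\end{equation*}
and assume
\begin{enumerate}[label=\textbf{A.\arabic*},leftmargin=*]
\item\label{A.1} [the factor $h$] \ $h$ is positive and continuously differentiable on $(0,1)$, $H$ is bounded, and $H(\kappa)\to0$ as $\kappa\to0$;
\item\label{A.2} [the exponents] \ $0<b<1$, and either $q>0$ or \{$q=0$ and $\int_0^1\kappa^{-1}h(\kappa)\rd\kappa<\infty$\}.
\end{enumerate}
Following \cite{MM23}, put
\begin{equation*}
H_1(\kappa)=\inf_{t\leq\kappa}H(t),\qquad H_2=H-H_1,\qquad B=\sup_\kappa H_2(\kappa).
\end{equation*}
Thus $H_1$ is non-positive and non-increasing, and $0\leq H_2\leq B$.

Priors of this type with $b\geq1$ were treated by \cite{FSW98}. For $b<1$ the shrinkage factor need not be monotone, so the condition of \cite{Baranchik} may not apply. Extending the result of \cite{M98} for $h\equiv1$, \citet[Theorem 3.1]{MM23} proved minimaxity under
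\begin{equation}\label{old.1}
\frac{3p}{2}+a-\frac{p+2a+2+2B}{b}+\min\{0,\,q+2+H_1(1)\}\geq0.
\end{equation}
This condition presupposes that $H$ is bounded, and for fixed $a$ it requires $b\geq2/3-o(1)$ as $p\to\infty$. For $h\equiv1$ and $0<q<p-2$, \citet[Theorem 3.1]{MM24} proved minimaxity under
\begin{equation}\label{old.2}
b(3p+2a)\geq 8a+12
\end{equation}
and a side condition, their (3.5). The side condition entails $2b^{1/3}\geq1-b$, and hence $b>0.09$. Using interval arithmetic, they also showed that the half-Cauchy prior gives a minimax estimator for $p\geq7$. These results, like the constructions of \cite{FSW25}, bound Stein's unbiased risk estimate by $p$ at every point.

We improve on them in three ways. Let
\begin{equation*}
\psi(t)=t-1-\log t .
\end{equation*}
First, Theorem \ref{thm.main} gives a sufficient condition for general $h$ which contains both \eqref{old.1} and the result based on \eqref{old.2}. It does not involve $H_1(1)$, and it admits exponentially small $b$. For $h\equiv1$ and $0<q<p-2$, Theorem \ref{thm.beta} gives the simple condition
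\begin{equation}\label{simple}
\psi(b)\leq q\,\psi\Bigl(\frac{p}{q+2}\Bigr).
\end{equation}
Second, Theorem \ref{thm.sharp} gives matching necessary and sufficient conditions when $p\to\infty$ and $q/p\to\rho\in(0,1)$. For every $h$, the boundary is
\begin{equation*}
\log\frac1b=q\,\psi\Bigl(\frac pq\Bigr)+\Bigl(1-\frac qp\Bigr)
\Bigl[\frac{3p}{2}\Bigl\{\log\frac{e^2\rho^2(1-\rho)^2p}{3\pi}+o(1)\Bigr\}\Bigr]^{1/2}.
\end{equation*}
Condition \eqref{simple} attains the first term up to $O(1)$. The second term cannot be attained by bounding the unbiased risk estimate pointwise. Third, Theorem \ref{thm.hc} settles the half-Cauchy prior in all dimensions: it gives a minimax estimator if and only if $p\geq6$.

Section \ref{sec:marginal} derives a Riccati equation for the shrinkage factor, and from it a risk formula which is linear in posterior means. Section \ref{sec:minimax} proves the sufficient conditions, and Section \ref{sec:sharp} the sharp threshold. Section \ref{sec:choices} treats the half-Cauchy prior and other examples.

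\section{Properties of the shrinkage factor and the risk}
\label{sec:marginal}
For $w=\|y\|^2/2$ and $i=0,1,\dots$, define
\begin{equation*}
m_i(w)=\int_0^1\kappa^{q+i-1}(1-\kappa)^{b-1}h(\kappa)e^{-w\kappa}\rd\kappa,
\qquad u_i(w)=w\frac{m_{i+1}(w)}{m_i(w)}.
\end{equation*}
By \ref{A.1}, $h$ is slowly varying at $0$ and has a finite positive limit at $1$, so the integrals are finite under \ref{A.2}. The marginal density of $y$ is proportional to $m_0(w)$, and
\begin{equation*}
\kh(w):=E[\kappa\mid y]=u_0(w)/w.
\end{equation*}
The Cauchy--Schwarz inequality gives $0<u_i<u_{i+1}<w$ for $w>0$. Let $A_{i,w}[f]$ be the mean of $f(\kappa)$ under the density proportional to $\kappa^{q+i-1}(1-\kappa)^{b}h(\kappa)e^{-w\kappa}$, and put
\begin{equation*}
q_i(w)=q+i+A_{i,w}[H].
\end{equation*}
The integration by parts behind the next lemma is the one in Proposition 1 of \cite{PS}.

\begin{lem}\label{lem.riccati}
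For $w>0$,
\begin{gather}
wu_i'=u_i(1+u_i-u_{i+1}),\qquad w\kh'=-\kh\,(u_1-u_0),\label{deriv}\\
u_i(u_{i+1}-u_i-b)=(u_i-q_i)(w-u_i),\label{parts}\\
wu_i'=(1-b)u_i-(u_i-q_i)(w-u_i).\label{riccati}
\end{gather}
Moreover $q_i(0)>0$, and $u_i(w)/w\to q_i(0)/\{q_i(0)+b\}$ as $w\to0$.
\end{lem}
\begin{proof}
Since $m_i'=-m_{i+1}$, \eqref{deriv} is immediate. The function $\kappa^{q+i}(1-\kappa)^bh(\kappa)e^{-w\kappa}$ vanishes at both ends of $(0,1)$. When $q=i=0$, this is because $h'=Hh/\kappa$ is integrable, so that $h(0+)$ exists, and it must be zero by \ref{A.2}. Integrating the derivative of this function gives
\begin{equation}\label{parts.0}
(q_i-0)(m_i-m_{i+1})-bm_{i+1}-w(m_{i+1}-m_{i+2})=0 .
\end{equation}
Multiplication by $w/m_i$ yields \eqref{parts}, and \eqref{riccati} follows from \eqref{deriv} and \eqref{parts}. The last assertion is \eqref{parts.0} at $w=0$.
\end{proof}

Let $W=\|Y\|^2/2$, where $Y\sim N_p(\beta,I_p)$, and let $\lambda=\|\beta\|^2/2$. Write $G_k$ for a gamma variable with shape $k$ and scale $1$. As in \cite{Baranchik}, we introduce a Poisson variable $J$ with mean $\lambda$ such that, given $J=j$, $W$ is distributed as $G_{p/2+j}$. For Lipschitz $f$, an integration by parts gives
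\begin{equation}\label{gamma}
E[G_kf'(G_k)]=E[(G_k-k)f(G_k)]=kE[f(G_{k+1})]-kE[f(G_k)].
\end{equation}

\begin{lem}\label{lem.risk}
Let $\Delta=p-2u_1+u_0$. Then
\begin{align}
\frac{R(\beta)-p}{2}&=-E[\kh(W)\Delta(W)]\label{sure}\\
&=E\bigl[(J-p/2+b)\kh(W)-q_0(W)\{1-\kh(W)\}\bigr].\label{linear}
\end{align}
\end{lem}
\begin{proof}
Both $\kh$ and $\kh'$ are bounded. The identity of \cite{Stein} gives $R(\beta)-p=E[2W\kh^2-2p\kh-4W\kh']$, which is \eqref{sure} by \eqref{deriv}. Conditioning on $J$ and using \eqref{deriv} and \eqref{gamma}, we get
\begin{equation*}
E[\kh\,(u_1-u_0)]=E[(p/2+J-W)\kh].
\end{equation*}
Dividing \eqref{parts.0} with $i=0$ by $m_0$ gives $\kh u_1=(w+b)\kh-q_0(1-\kh)$. Substituting these two identities in $-\kh\Delta=\kh(u_1-u_0)+\kh u_1-p\kh$ proves \eqref{linear}.
\end{proof}

For $r>0$, let $v_r$ be the function $u_0$ in the case $h\equiv1$, $q=r$. In that case $u_1=v_{r+1}$. Explicitly, we put
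\begin{equation*}
v_r(w)=w\frac{\int_0^1\kappa^{r}(1-\kappa)^{b-1}e^{-w\kappa}\rd\kappa}{\int_0^1\kappa^{r-1}(1-\kappa)^{b-1}e^{-w\kappa}\rd\kappa},
\qquad X(r,b)=\sup_{w>0}v_r(w)-r.
\end{equation*}
The following lemma controls $X(r,b)$, the amount by which $v_r$ overshoots its limit.

\begin{lem}\label{lem.X}
\begin{enumerate}
\item\label{X.1} $v_r(w)=r+r(1-b)/w+O(w^{-2})$ as $w\to\infty$. In particular, $0<X(r,b)<\infty$.
\item\label{X.2} $r\,\psi(1+X(r,b)/r)\leq\psi(b)$.
\item\label{X.3} $X(r,b)$ is non-decreasing in $r$.
\end{enumerate}
\end{lem}
\begin{proof}
{}[Part \ref{X.1}] By Watson's lemma, the denominator of $v_r$ equals $\Gamma(r)w^{-r}\{1+r(1-b)/w+O(w^{-2})\}$. The integral in the numerator has the same expansion with $r+1$ in place of $r$.

[Part \ref{X.2}] Put $x=v_r-r$, $\eta=(w-v_r)/v_r>0$ and $g=b+x\eta$. By \eqref{parts}, $g=v_{r+1}-v_r$, so $g>0$ and $g\to0$ as $w\to0$. By \eqref{riccati},
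\begin{equation*}
wx'=(r+x)(1-g),\qquad w\eta'=g(1+\eta).
\end{equation*}
At a point where $g=1$, we have $x>0$ and $wg'=x(1+\eta)>0$. Hence there is at most one such point. There is one, because $v_r$ is not monotone by Part \ref{X.1}. Before this point, $x$ increases strictly from $-r$ to $X=X(r,b)$, and after it $x$ decreases. On the increasing branch, $\eta$ is a function $\eta_r(x)$ satisfying
\begin{equation}\label{phase}
\frac{\rd\eta}{\rd x}=\frac{(b+x\eta)(1+\eta)}{(r+x)(1-b-x\eta)},\qquad -r<x<X.
\end{equation}
For $0<x<X$ it follows that
\begin{equation*}
\frac{\rd g}{\rd x}=\eta+x\frac{\rd\eta}{\rd x}\geq\frac{x}{r+x}\,\frac{g}{1-g}.
\end{equation*}
Since $g=b$ at $x=0$ and $g=1$ at $x=X$,
\begin{equation*}
\psi(b)=\int_b^1\frac{1-g}{g}\rd g\geq\int_0^X\frac{x}{r+x}\rd x=r\,\psi(1+X/r).
\end{equation*}

[Part \ref{X.3}] Suppose that $r'>r$ and $X'=X(r',b)<X(r,b)$. The properties of $g$ noted above give $\eta_{r'}(-r)<b/r=\lim_{x\downarrow-r}\eta_r(x)$. The right side of \eqref{phase} is positive and strictly decreasing in $r$. At a first zero of $\eta_{r'}-\eta_r$ in $(-r,X')$, this difference would therefore have a negative derivative, which is impossible. Thus
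$1-b=X'\eta_{r'}(X')\leq X'\eta_r(X')<1-b$, a contradiction.
\end{proof}

\section{Minimaxity}
\label{sec:minimax}
Let
\begin{equation*}
T=1+B+X(q+1+B,\,b).
\end{equation*}
Our result for general $h$ is as follows. Corollary \ref{cor.explicit} below gives a version in closed form.

\begin{thm}\label{thm.main}
Under the prior \eqref{prior}, $\hat\beta$ is minimax if either
\begin{equation}\label{cond.1}
q+2T\leq p
\end{equation}
or
\begin{equation}\label{cond.2}
2T\leq p\quad\text{and}\quad q+T+\sqrt T+B+1\leq p.
\end{equation}
\end{thm}

The proof rests on a comparison with the case $h\equiv1$. Put
\begin{equation*}
Q(w)=\max\{0,\,q+A_{0,w}[H_1]\},
\end{equation*}
and note that $Q\leq q$ and $Q\leq\max(0,q_0)$.

\begin{lem}\label{lem.compare}
For $w>0$, we have $q_1(w)\leq q_0(w)+1+B$ and $u_1(w)\leq Q(w)+T$.
\end{lem}
\begin{proof}
Fix $w$ and let $0\leq t\leq w$. The density defining $A_{1,t}$ is proportional to that defining $A_{0,w}$ times the increasing function $\kappa e^{(w-t)\kappa}$. Since $H_1$ is non-increasing, Chebyshev's correlation inequality gives $A_{1,t}[H_1]\leq A_{0,w}[H_1]$. Therefore
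\begin{equation*}
q_1(t)\leq q+A_{0,w}[H_1]+1+B,\qquad 0\leq t\leq w.
\end{equation*}
The choice $t=w$ proves the first assertion.

Let $r=Q(w)+1+B$ and $r'>r$, so that $q_1(t)<r'$ on $[0,w]$. By the last part of Lemma \ref{lem.riccati}, $u_1(t)<v_{r'}(t)$ for small $t>0$. At a first point $t\leq w$ of equality, \eqref{riccati} would give
\begin{equation*}
t\{u_1'(t)-v_{r'}'(t)\}=\{q_1(t)-r'\}\{t-u_1(t)\}<0,
\end{equation*}
which is impossible. Letting $r'\downarrow r$, we obtain $u_1(w)\leq v_r(w)\leq r+X(r,b)$. This is at most $Q(w)+T$ by Part \ref{X.3} of Lemma \ref{lem.X}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Let $F=2u_1-u_0$ and $g=u_1-u_0$. By \eqref{sure}, it suffices to show that $F\leq p$. Lemma \ref{lem.compare} gives the two bounds
\begin{equation}\label{two}
F\leq q+T+g,\qquad F\leq 2Q+2T-u_0.
\end{equation}
Also, by \eqref{parts}, $g>1$ implies $u_0>q_0$.

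[Under \eqref{cond.1}] If $g\leq1$, the first bound in \eqref{two} gives $F\leq q+2T$, since $T\geq1$. If $g>1$, then $u_0>\max(0,q_0)\geq Q$, and the second bound gives $F\leq Q+2T\leq q+2T$.

[Under \eqref{cond.2}] Suppose that $F$ exceeds $p$ somewhere. Since $F(0+)=0$, there is a point $w$ at which $F>p$ and $F'>0$. All functions below are evaluated there. Put $x=u_0-q_0$ and $z=g-1$. The first bound in \eqref{two} gives $z>B+\sqrt T$, and so $x>0$. The second gives $u_0<2Q$. Hence $0<Q\leq q_0$, and
\begin{equation}\label{facts}
0<x<q_0,\qquad x+g=u_1-q_0\leq T<z(z-B).
\end{equation}
By Lemma \ref{lem.compare} and by \eqref{parts} with $i=0$,
\begin{equation*}
u_1-q_1\geq x+z-B,\qquad
0<w-u_1=\frac{u_0(g-b)}{x}-g=\frac{q_0(g-b)}{x}-b.
\end{equation*}
We insert these in \eqref{riccati} with $i=1$ and use \eqref{facts}:
\begin{align*}
-wu_1'&\geq(x+z-B)\Bigl\{\frac{q_0(g-b)}{x}-b\Bigr\}-(1-b)(q_0+x+g)\\
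&=q_0z+\frac{q_0}{x}(z-B)(g-b)-b(x+z-B)-(1-b)(x+g)\\
&\geq q_0z+z(z-B)-(x+g)>q_0z.
\end{align*}
By \eqref{deriv}, $-wu_0'=u_0z<2q_0z$. Thus $wF'=2wu_1'-wu_0'<0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor.explicit}
Let $r=q+1+B<p$, and suppose that
\begin{equation*}
x_*=\max\Bigl\{\frac{p-q}{2},\ \min\Bigl(\frac p2,\ p-r-\sqrt{p-r}\Bigr)\Bigr\}-1-B
\end{equation*}
is positive. Then $\hat\beta$ is minimax if $\psi(b)\leq r\,\psi(1+x_*/r)$.
\end{corollary}
\begin{proof}
Since $\psi$ increases on $[1,\infty)$, Part \ref{X.2} of Lemma \ref{lem.X} gives $X(r,b)\leq x_*$. So either $T\leq(p-q)/2$, which is \eqref{cond.1}, or $T\leq\min(p/2,\,p-r-\sqrt{p-r})$, which implies \eqref{cond.2}.
\end{proof}

For fixed $a$ and $h$, Corollary \ref{cor.explicit} allows $\log(1/b)$ to be as large as $(1-\log2)p/2-O(\sqrt p)$.

Both earlier conditions are special cases of \eqref{cond.1}. Let $r=q+1+B\geq1$. Since $\psi(1/b)-\psi(b)=1/b-b+2\log b>0$, Lemma \ref{lem.X} gives $r+X(r,b)<r/b$, and so $q+2T<2r/b-q$. On the other hand, \eqref{old.1} implies $2r/b-q\leq p$, even if its last term is deleted. For $h\equiv1$, the reduction to \eqref{cond.1} is the one made by \cite{MM24}. In our notation, their Lemma 3.1 states that $X(q+1,b)\leq(q+1)(1-b)/(b+2)$ under their side condition, and \eqref{old.2} is \eqref{cond.1} with this bound in place of $X(q+1,b)$.

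When $h\equiv1$, the formula \eqref{linear} leads to a further condition.

\begin{thm}\label{thm.beta}
Let $h\equiv1$ and $0<q<p-2$. Then $\hat\beta$ is minimax if
\begin{equation}\label{cond.beta}
\sup_{w>0}v_q(w)\leq\frac{pq}{q+2}.
\end{equation}
In particular, it is minimax under \eqref{simple}.
\end{thm}

For the proof, and for use in Section \ref{sec:choices}, put
\begin{equation*}
\varepsilon(w)=\frac{v_q(w)}{q}-1,\qquad e_k=E[\varepsilon_+(G_k)],\qquad s=p-q-1-b,
\end{equation*}
where $x_+=\max(x,0)$.

\begin{lem}\label{lem.rec}
Let $h\equiv1$ and $0<q<p-2$.
\begin{enumerate}
\item\label{rec.1} If $(k-s)e_k\leq s$ for every $k>s$ of the form $p/2-1+j$, $j=0,1,\dots$, then $\hat\beta$ is minimax.
\item\label{rec.2} If $\varepsilon(w)\leq\varepsilon_*$ for all $w$, then, for every $k>0$,
\begin{equation*}
2ke_{k+1}\leq(1-b)P(\varepsilon(G_k)>0)+(k+q+1-b+q\varepsilon_*)e_k.
\end{equation*}
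\end{enumerate}
\end{lem}
\begin{proof}
{}[Part \ref{rec.1}] Let $k=p/2-1+j$. Given $J=j$, the expression inside the expectation in \eqref{linear} has mean $(k-s)E[\kh(G_{k+1})]-q$. This is negative if $k\leq s$. Otherwise it is at most $q\{(k-s)e_k-s\}/k$, because
\begin{equation*}
E[\kh(G_{k+1})]=E[v_q(G_k)]/k\leq q(1+e_k)/k.
\end{equation*}

[Part \ref{rec.2}] Equation \eqref{riccati} reads $w\varepsilon'=1-b+(q+1-b-w)\varepsilon+q\varepsilon^2$. The function $\varepsilon_+$ is Lipschitz, and almost everywhere
\begin{equation*}
w(\varepsilon_+)'\leq(1-b)1_{\{\varepsilon>0\}}+(q+1-b+q\varepsilon_*-w)\varepsilon_+.
\end{equation*}
Take expectations at $w=G_k$, using \eqref{gamma} and $E[G_k\varepsilon_+(G_k)]=ke_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.beta}]
By Part \ref{X.2} of Lemma \ref{lem.X}, \eqref{simple} implies \eqref{cond.beta}. Let $d=p-2-q$ and $\varepsilon_*=d/(q+2)$. Then $s=d+1-b$, and \eqref{cond.beta} says that $\varepsilon\leq\varepsilon_*$. We show that $e_{s+n}\leq s/n$ for all real $n>0$. This is clear for $n\leq s/\varepsilon_*$, and $s/\varepsilon_*>1$. So it is enough to pass from $n$ to $n+1$ when $\theta=s/(n+1)<\varepsilon_*$.

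Let $k=s+n$ and assume $e_k\leq\bar e:=\min(\varepsilon_*,s/n)$. Since $q\varepsilon_*=d-2\varepsilon_*$, Part \ref{rec.2} of Lemma \ref{lem.rec} gives
\begin{align*}
2ke_{k+1}&\leq s-d+n\bar e+(q+2)\bar e+2(s-1-\varepsilon_*)\bar e\\
&\leq2s+2(s-1-\varepsilon_*)\bar e.
\end{align*}
We have $0\leq\bar e-\theta\leq\bar e/(n+1)$, and hence $(s-1)(\bar e-\theta)\leq\theta\bar e\leq\varepsilon_*\bar e$. Therefore $2ke_{k+1}\leq2s+2(s-1)\theta=2k\theta$. This completes the induction, and Part \ref{rec.1} of Lemma \ref{lem.rec} applies.
\end{proof}

\section{The sharp threshold for $b$}
\label{sec:sharp}
In this section $h$ is fixed, $p\to\infty$, and $a$ may depend on $p$ subject to $q/p\to\rho\in(0,1)$. A fixed $a$ corresponds to $\rho=1/2$. For a constant $C>0$, let
\begin{equation*}
\Lambda_p(C)=q\,\psi\Bigl(\frac pq\Bigr)+\Bigl(1-\frac qp\Bigr)\sqrt{\frac{3p}{2}\log(Cp)},
\qquad C_*=\frac{e^2\rho^2(1-\rho)^2}{3\pi}.
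\end{equation*}

\begin{thm}\label{thm.sharp}
\begin{enumerate}
\item\label{sharp.1} Let $C<C_*$. For all sufficiently large $p$, $\hat\beta$ is minimax for every $b\in(0,1)$ with $\log(1/b)\leq\Lambda_p(C)$.
\item\label{sharp.2} Let $C>C_*$. For all sufficiently large $p$, $\hat\beta$ is not minimax for any $b\in(0,1)$ with $\log(1/b)\geq\Lambda_p(C)$.
\end{enumerate}
\end{thm}

We need two lemmas. Put $K=\sup|H|$ and
\begin{equation*}
I(w)=q\,\psi(w/q),\quad \sigma=\sqrt{3p/2},\quad \xi=\sqrt{\log(Cp)},\quad w_\pm=p+\sigma\xi\pm(\log p)^2.
\end{equation*}
Since $I'(w)=1-q/w$, Taylor's formula at $p$ gives
\begin{equation}\label{taylor}
I(w_\pm)=\Lambda_p(C)\pm(1-q/p)(\log p)^2+O(\log p).
\end{equation}
The first lemma shows that, when $\log(1/b)=\Lambda_p(C)$, the posterior leaves the spike between $w_-$ and $w_+$.

\begin{lem}\label{lem.switch}
The following statements hold uniformly in $b$.
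\begin{enumerate}
\item\label{switch.1} If $\log(1/b)\leq\Lambda_p(C)$, then $u_0(w)/q\to1$ and $u_1(w)/q\to1$, uniformly in $w\geq w_+$.
\item\label{switch.2} If $\log(1/b)\geq\Lambda_p(C)$ and $p$ is large, then $1-\kh(w)\leq1/p$ for all $w\leq w_-$.
\end{enumerate}
\end{lem}
\begin{proof}
We use the bound $h(\kappa)/h(\kappa')\leq\max(\kappa/\kappa',\kappa'/\kappa)^K$.

[Part \ref{switch.1}] The first two posterior moments of $w\kappa$ are $u_0$ and $u_0u_1$. Its posterior density is proportional to
\begin{equation*}
f(z)=e^{-I(z)}\,\frac qz\,\frac{h(z/w)}{h(q/w)}\Bigl(1-\frac zw\Bigr)^{b-1},\qquad 0<z<w.
\end{equation*}
For large $p$, $f\geq1/2$ on $[q,q+1]$. So it suffices to show, for each $\delta>0$, that the integral of $(1+z^2)f(z)$ over $|z-q|>\delta q$ tends to zero uniformly.

For $z\leq w-1$ we have $(1-z/w)^{b-1}\leq1+z$. After the substitution $z=qx$, this part of the integral is at most
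\begin{equation*}
q(1+q)^3\int_{x>0,\,|x-1|>\delta}(1+x)^3\max(x,1/x)^{K+1}e^{-q\psi(x)}\rd x.
\end{equation*}
The last integral is finite at $q=K+1$, and $\psi$ is bounded away from zero on its domain. Hence the bound decays exponentially in $q$.

For $w-1<z<w$ we have $I(z)\geq I(w)-1$. Since $\int_0^w(1-z/w)^{b-1}\rd z=w/b$, this part is at most $2e\,b^{-1}w^{K+3}e^{-I(w)}$. The bound decreases in $w\geq q+K+3$, and at $w=w_+$ it tends to zero by \eqref{taylor}.

[Part \ref{switch.2}] Normalize $h(1)=1$, so that $\kappa^K\leq h(\kappa)\leq\kappa^{-K}$. The beta function satisfies
$b\,\Be(r,b)=(r+b)\Be(r,b+1)\geq r\,\Be(r,2)=1/(r+1)$.
With Stirling's formula we get, uniformly in $p\leq w\leq2p$,
\begin{equation}\label{spike}
1-\kh(w)=\frac{m_0-m_1}{m_0}\leq\frac{\Gamma(q-K)\,w^{K-q}}{e^{-w}\,\Be(q+K,b)}\leq b\exp\{I(w)+O(\log p)\}.
\end{equation}
By \eqref{taylor}, this is at most $1/p$ at $w=w_-$. The assertion follows because $\kh$ is decreasing.
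\end{proof}

From now on write $\lambda=p/2+\sigma t$, so that $E[W]=p+\sigma t$. Let $\bar\Phi$ be the upper tail of the standard normal distribution.

\begin{lem}\label{lem.tail}
Let $\gamma=\sqrt{C_*/C}$. Uniformly in $|t|\leq1$, we have $P(W>p+3\sigma\xi)=o(1/p)$ and
\begin{equation}\label{tail}
\rho(1-\rho)\,p\,P(W>w_\pm)=\{\gamma+o(1)\}\frac{\sigma}{\xi}\exp\Bigl(\xi t-\frac{t^2}{2}-1\Bigr).
\end{equation}
\end{lem}
\begin{proof}
We may take $\beta=(\tau,\dots,\tau)$, where $\tau=\sqrt{2\lambda/p}=1+O(p^{-1/2})$. With independent standard normal $Z_i$,
\begin{equation*}
W=W_0+\sigma t+(\tau-1)\sum_{i=1}^pZ_i,\qquad W_0=\sum_{i=1}^p\frac{(Z_i+1)^2}{2}.
\end{equation*}
The term $(\tau-1)\sum Z_i$ is normal with mean zero and bounded variance. The probability that its absolute value exceeds $\log p$ is therefore smaller than any power of $1/p$. The summands of $W_0$ are independent and identically distributed, with mean $1$, variance $3/2$, and a moment generating function finite near zero. For such sums, Cram\'er's theorem \citep[Section XVI.7]{Feller} states that $P(W_0>p+\sigma x)/\bar\Phi(x)\to1$ whenever $x\to\infty$ and $x=o(p^{1/6})$.

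For $x$ of order $\xi$, a shift by $O((\log p)^2/\sigma)$ changes $\bar\Phi(x)$ by a factor $1+o(1)$. Hence $P(W>p+3\sigma\xi)\sim\bar\Phi(3\xi-t)=o(1/p)$, and
\begin{equation*}
P(W>w_\pm)\sim\bar\Phi(\xi-t)\sim\frac{\exp(\xi t-t^2/2)}{\xi\sqrt{2\pi Cp}}.
\end{equation*}
Finally, $\rho(1-\rho)p/\sqrt{2\pi Cp}=\gamma\sigma/e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.sharp}]
All error terms below are uniform over the stated ranges of $b$ and $t$. Let $D=\{R(\beta)-p\}/2$. Since $|q_0-q|\leq K$, \eqref{linear} gives
\begin{equation}\label{D.1}
\bigl|D-\sigma t+E[(J+a)\{1-\kh(W)\}]\bigr|\leq K+1.
\end{equation}
Write $J+a=q+(J-p/2)$. For $|t|\leq2\xi$, the Chernoff bound for the Poisson distribution gives $E[|J-p/2|1_{\{|J-p/2|>p^{2/3}\}}]=o(1)$. Thus
\begin{equation}\label{D.2}
D=\sigma t-\{\rho+o(1)\}\,p\,E[1-\kh(W)]+O(1),\qquad |t|\leq2\xi.
\end{equation}

[Part \ref{sharp.1}] Here $\gamma>1$. Let $t_0=-(K+2)/\sigma$. We show that $D<0$ in each of three ranges.

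First let $t\leq t_0$. By \eqref{D.1},
\begin{equation*}
D\leq E[\max(J,-a)]-p/2+K+1,
\end{equation*}
and the right side increases with $\lambda$. At $t=t_0$ it equals $-1+E[(-J-a)_+]$. This is $-1+o(1)$ by the Chernoff bound, because $E[J+a]\sim\rho p$ there.

Next let $t_0\leq t\leq2\xi$. By Lemma \ref{lem.switch}, $1-\kh(w)\geq1-\rho-o(1)$ for $w\geq w_+$. So \eqref{D.2} gives
\begin{equation*}
D\leq\sigma t-\{1-o(1)\}L(t)+O(1),\qquad L(t)=\rho(1-\rho)\,p\,P(W>w_+).
\end{equation*}
The function $L$ is increasing, and $L(t_0)\to\infty$ by \eqref{tail}. Hence the $O(1)$ term is $o(L(t))$, and $D<0$ for $t_0\leq t\leq0$. For $0\leq t\leq1$, \eqref{tail} and the inequality $e^{x-1}\geq x$ give $L(t)\geq\{\gamma-o(1)\}\sigma t$. For $1\leq t\leq2\xi$, we have $L(t)/(\sigma t)\geq L(1)/(2\sigma\xi)\to\infty$. So $D<0$ in these cases also.

Finally let $t\geq2\xi$, and put $\mu=p+\sigma t$. We have $\mathrm{Var}(W)=p/2+2\lambda\leq2\mu$, and $\mu-w_+\geq\sigma t/3$ for large $p$. By Chebyshev's inequality,
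\begin{equation*}
P(W\leq w_+)\leq\frac{18\mu}{\sigma^2t^2}=\frac{12p}{\mu}\Bigl(\frac1t+\frac\sigma p\Bigr)^2=o(p/\mu).
\end{equation*}
For $w\leq w_+$ we have $\kh\Delta\geq-2w_+\geq-3p$. For $w>w_+$, Lemma \ref{lem.switch} gives $\kh\Delta\geq cp^2/w$ with $c=\rho(1-\rho)/2$. By the Cauchy--Schwarz inequality, $E[W^{-1}1_{\{W>w_+\}}]\geq P(W>w_+)^2/\mu$. Hence \eqref{sure} yields $-D\geq\{c-o(1)\}p^2/\mu>0$.

[Part \ref{sharp.2}] Here $\gamma<1$, and $b\leq1/2$ for large $p$. The function $\kh$ decreases in $w$, and by the correlation inequality it decreases in $b$. By Part \ref{switch.1} of Lemma \ref{lem.switch}, its value at $b=1/2$, $w=p+3\sigma\xi$ is $\rho+o(1)$. Thus $1-\kh(w)\leq1-\rho+o(1)$ for $w\leq p+3\sigma\xi$. Together with Part \ref{switch.2} of that lemma, this gives
\begin{equation*}
E[1-\kh(W)]\leq\frac1p+\{1-\rho+o(1)\}P(W>w_-)+P(W>p+3\sigma\xi).
\end{equation*}
Take $t=1/\xi$. Then \eqref{D.2} and Lemma \ref{lem.tail} give $D\geq\{1-\gamma-o(1)\}\sigma/\xi-O(1)$, which is positive for large $p$.
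\end{proof}

Part \ref{sharp.1} goes beyond the pointwise criterion $\Delta\geq0$. Indeed, suppose that $\log(1/b)\geq q\psi(p/q)+(\log p)^2$ and that $p$ is large. Then \eqref{spike} gives $u_0(p+2)\geq(p+2)(1-1/p)>p$, and so $\Delta(p+2)<p-u_0(p+2)<0$.

\section{Particular choices of $a$, $b$ and $h(\kappa)$}
\label{sec:choices}

\subsection{The half-Cauchy prior}
\begin{thm}\label{thm.hc}
Let $a=b=1/2$ and $h\equiv1$. Then $\hat\beta$ is minimax if and only if $p\geq6$.
\end{thm}
The case $p\geq7$ is due to \cite{MM24}; it also follows quickly from Theorem \ref{thm.beta}. For $p=6$, numerical evaluation gives $\Delta(10)\approx-0.12$, which is why we work with Lemma \ref{lem.rec} and not with $\Delta$. Here $q=(p+1)/2$, and $\varepsilon=v_q/q-1$ as before.

\begin{lem}\label{lem.hc}
\begin{enumerate}
\item\label{hc.1} For $p\geq6$, $\varepsilon(w)\leq1/7$ for all $w>0$.
\item\label{hc.2} For $p=6$, $\varepsilon(w)<0$ for $w\leq16/3$.
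\end{enumerate}
\end{lem}
\begin{proof}
As in \cite{MM24}, we expand $e^{w(1-\kappa)}$ in the integrals $e^wm_0$ and $e^wm_1$. With $c=p/2+1$ and $(x)_i=x(x+1)\cdots(x+i-1)$, this gives
\begin{equation}\label{series}
\varepsilon(w)=\frac{\sum_{i\geq0}t_i(c,w)/(2i-1)}{\sum_{i\geq0}t_i(c,w)},\qquad
t_i(c,w)=\frac{(1/2)_i}{(c)_i}\frac{w^i}{i!}.
\end{equation}
For $i=0,\dots,7$, the values of $t_i(4,8)$ are
\begin{equation*}
1,\quad1,\quad\frac65,\quad\frac43,\quad\frac43,\quad\frac65,\quad\frac{44}{45},\quad\frac{1144}{1575}.
\end{equation*}
They decrease from $i=4$ on, since $t_{i+1}(4,8)/t_i(4,8)=(8i+4)/\{(i+1)(i+4)\}$.

[Part \ref{hc.1}] We must show that $S(c,w)=\sum_{i\geq0}\{1-7/(2i-1)\}t_i(c,w)$ is non-negative. The coefficient in braces is negative for $i=1,2,3$, zero for $i=4$, and positive otherwise. Hence
\begin{equation*}
S(4,8z)\geq f(z):=8-6z-\frac85z^2-\frac8{15}z^3+\frac4{15}z^5+\frac{16}{45}z^6+\frac{176}{525}z^7.
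\end{equation*}
On $[0,1]$ we have $f'\leq-6+4/3+32/15+176/75<0$. The expansion of $f(1+x)$ in powers of $x$ begins with the coefficients $0.824\ldots$, $-4.986\ldots$ and $11.84$, and the remaining ones are positive. Thus $f(1+x)\geq0.8-5x+11x^2>0$ for $x\geq0$. This proves the case $c=4$.

For $c>4$, choose $w'$ with $t_4(4,w')=t_4(c,w)$. The ratio $t_i(c,w)/t_i(4,w')$ is log-convex in $i$, because $(4+i)/(c+i)$ is increasing. It equals $1$ at $i=0$ and $i=4$. So it is at most $1$ for $i=1,2,3$ and at least $1$ for $i\geq5$. It follows that $S(c,w)\geq S(4,w')>0$.

[Part \ref{hc.2}] The numerator in \eqref{series} increases with $w$. Put $z=2/3$. Since $t_i(4,8)\leq3/4$ for $i\geq7$, the numerator at $w=8z=16/3$ is at most
\begin{equation*}
-1+z+\frac25z^2+\frac4{15}z^3+\frac4{21}z^4+\frac2{15}z^5+\frac4{45}z^6+\frac3{52}\,\frac{z^7}{1-z}<-0.003.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.hc}]
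{}[Case $p\geq7$] Condition \eqref{cond.beta} reads $\varepsilon\leq(p-5)/(p+5)$. The right side is at least $1/6$, so the condition holds by Lemma \ref{lem.hc}.

[Case $p=6$] Here $q=7/2$ and $s=1$. By Lemma \ref{lem.rec}, it suffices to prove $(k-1)e_k\leq1$ for all integers $k\geq2$. Let
\begin{equation*}
P_k=P(G_k>16/3)=e^{-16/3}\sum_{i=0}^{k-1}\frac{(16/3)^i}{i!}.
\end{equation*}
Lemmas \ref{lem.rec} and \ref{lem.hc} give $e_1\leq P_1/7$ and
\begin{equation}\label{rec.6}
2ke_{k+1}\leq P_k/2+(k+9/2)e_k.
\end{equation}
The following table lists upper bounds. Those for $P_k$ follow from $e^{-16/3}<0.00483$. Each bound for $e_{k+1}$ is obtained from the preceding column by \eqref{rec.6}, rounding upward.
\begin{center}
\small\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{c|cccccccccccc}
$k$&1&2&3&4&5&6&7&8&9&10&11&12\\\hline
$P_k$&.005&.031&.10&.23&.39&.56&.72&.83&.91&1&1&1\\
$e_k$&.001&.004&.011&.023&.039&.057&.074&.087&.094&.096&.095&.090
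\end{tabular}
\end{center}
Thus $(k-1)e_k\leq0.99$ for $k\leq12$. If $k\geq12$ and $(k-1)e_k\leq1$, then \eqref{rec.6} gives
\begin{equation*}
2ke_{k+1}\leq\frac32+\frac{11}{2(k-1)}\leq2.
\end{equation*}
The required bound follows by induction.

[Case $p\leq5$] By Part \ref{X.1} of Lemma \ref{lem.X}, $\kh(w)\sim q/w$ and
\begin{equation*}
\Delta(w)=p-2v_{q+1}(w)+v_q(w)=\frac{p-5}{2}-\frac{p+5}{4w}+O(w^{-2}).
\end{equation*}
So there are $c_0,w_0>0$ such that $-\kh\Delta\geq c_0/w^2$ for $w\geq w_0$, while $\kh\Delta$ is bounded on $(0,w_0]$. As $\lambda\to\infty$, we have $P(W\leq w_0)=o(\lambda^{-2})$ and $P(w_0<W\leq2\lambda)\to1$. By \eqref{sure}, $R(\beta)>p$ for large $\|\beta\|$.
\end{proof}

\subsection{Half-Cauchy tail with a stronger spike}
Let $a=1/2$ and $h\equiv1$. Condition \eqref{old.1} then becomes $b\geq2(p+3)/(3p+1)$. The table compares this bound with values of $b$ that satisfy \eqref{simple}. Every larger $b<1$ satisfies \eqref{simple} as well.
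\begin{center}
\begin{tabular}{l|cccc}
$p$&10&20&50&100\\\hline
lower bound from \eqref{old.1}&0.839&0.754&0.702&0.684\\
sufficient by \eqref{simple}&0.45&0.11&0.0014&$10^{-6}$
\end{tabular}
\end{center}
The values in the last row are sufficient only. We do not determine the smallest minimax $b$ for a given finite $p$.

\subsection{Log-adjusted and hypergeometric inverted-beta priors}
\cite{MM23} considered two families of non-constant $h$. The first is
\begin{equation*}
h(\kappa)=\{1+c_1\log(1/\kappa)\}^{c_2},\qquad c_1>0,
\end{equation*}
for which $H(\kappa)=-c_1c_2/\{1+c_1\log(1/\kappa)\}$ and $B=c_1(-c_2)_+$. For every $c_2>0$, Theorem \ref{thm.main} gives the same range of $(a,b)$ as for $h\equiv1$, with no upper limit on $c_1c_2$.

The second family, which extends that of \cite{PS}, is
\begin{equation*}
h(\kappa)=(1+c_3\kappa)^{c_4}\exp(c_5\kappa),\qquad c_3>0.
\end{equation*}
Here $H(\kappa)=c_5\kappa+c_3c_4\kappa/(1+c_3\kappa)$, and hence
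\begin{equation*}
B=\sup_{t\leq\kappa}\{H(\kappa)-H(t)\}\leq(c_5)_++\frac{c_3(c_4)_+}{1+c_3}.
\end{equation*}
Since $T$ increases with $B$, this bound may replace $B$ in Theorem \ref{thm.main} and Corollary \ref{cor.explicit}, whether or not $H$ is monotone.

Theorem \ref{thm.sharp} applies to both families. When $a$ and the constants $c_i$ are fixed, the boundary of minimaxity is
\begin{equation*}
\log\frac1b=\frac{1-\log2}{2}\,p+\Bigl[\frac{3p}{8}\Bigl\{\log\frac{e^2p}{48\pi}+o(1)\Bigr\}\Bigr]^{1/2},
\end{equation*}
whatever their values.

\end{document}
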